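# General Bounds on Statistical Query Learning with Unlabelled Examples and the Limits of Hypothesis Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Aslam and Decatur proved that weak and strong learning are equivalent in the Statistical Query (SQ) model. We ask whether this remains true when the learner may also draw unlabelled examples, as Kearns allowed. It does not. For every rational $\alpha\in(0,1/2)$ we give a class which is learnable in polynomial time, under every distribution, to error $\alpha+o(1)$, while error $\alpha-o(1)$ requires superpolynomially many queries or superpolynomially small tolerance. No unproved assumption is used.

We also determine how much boosting remains possible. A weak learner which draws $u$ unlabelled examples can be boosted to error $\varepsilon$ at cost $(1/\varepsilon)^{O(u)}$, and this exponent is optimal. With $O(\log n)$ unlabelled examples, all constant error rates are equivalent for polynomial time learning. With any larger order of growth, no two are. For query complexity, the boosting bound and monotonicity are, up to polynomials, the only constraints on how the cost of learning depends on $\varepsilon$.

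## 1 Introduction

In the PAC model of Valiant (1984), a learner must approximate an unknown Boolean function from labelled examples drawn from an unknown distribution. A *strong* learner reaches any requested error rate, while a *weak* learner need only do slightly better than guessing. Schapire (1990) and Freund (1990) showed that a weak learner can be boosted into a strong one. Whether a class is efficiently learnable therefore does not depend on the accuracy demanded.

Kearns (1993) introduced the SQ model, in which labelled examples are replaced by estimates of probabilities, and showed that its algorithms tolerate classification noise. Aslam and Decatur (1998) carried boosting over to this model. They deduced that every SQ learnable class can be learned with a number of queries polylogarithmic in $1/\varepsilon$.

Kearns also allowed the learner an *unlabelled example oracle*. This costs nothing in noise tolerance, since classification noise does not affect instances. The oracle was used in the first SQ algorithm for halfspaces (Blum, Frieze, Kannan, and Vempala, 1998), and the resulting model is sometimes called *hybrid* (Feldman and Kanade, 2012). Aslam and Decatur use the oracle to learn the class in their lower bound (see their note 8), but their boosting theorem does not cover it. A booster reweights instances according to their labels. Statistics of the new distribution can be computed from statistics of the old one, but there is no evident way to *sample* the new distribution without labels.

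We ask whether this obstacle is real. Does weak learnability under every distribution imply strong learnability for SQ algorithms with unlabelled examples?

Earlier separations do not answer this question. Weak and strong SQ learning differ under a *single* distribution, for instance for monotone functions (see Feldman, 2012), but boosting requires a weak learner for all distributions. Feldman (2017) showed that lines over a finite field are hard to learn without the oracle, but with it they are strongly learnable. Sherstov (2008) gave classes with small SQ dimension under every distribution and large dimension complexity. Kalai and Servedio (2005) showed, assuming one-way functions, that black-box boosting from noisy examples cannot pass the noise rate. Their result limits a method of learning rather than the learnability of a class.

Our main result is that learnability can stop at any prescribed accuracy. For each rational $\alpha\in(0,1/2)$ we construct a class over $\{0,1\}^n$ which is learnable in polynomial time to error $\alpha+o(1)$. Reaching error $\alpha-o(1)$ has query cost $n^{\Omega(\sqrt{\log\log n})}$, even for a computationally unbounded learner which knows the distribution (Theorem 4).

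We also locate the point at which boosting fails. A weak learner with $u$ unlabelled examples can be boosted at cost $(1/\varepsilon)^{O(u)}$ (Theorem 1), and no smaller order of exponent is possible (Theorem 2). For constant $\varepsilon$ this cost is polynomial when $u=O(\log n)$. In the other direction, our main construction gives a superpolynomial gap as soon as $u=\omega(\log n)$. When running time is ignored, we describe all the ways in which the cost of learning can depend on $\varepsilon$, up to polynomials (Theorem 3).

One consequence concerns the SQ dimension of Blum *et al.* (1994). Gonen, Lovett, and Moshkovitz (2020, Theorem 5) use SQ boosting to pass from a bound on this dimension, under all distributions near a known one, to strong SQ learning. Corollary 1 shows that such a passage can have exponential cost, which is incompatible with their statement as we understand it. The weak learner supplied by a dimension bound is built for one distribution, whereas a booster's distributions depend on the unknown target.

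Section 2 defines the models and Section 3 reviews SQ boosting. Section 4 extends it to unlabelled examples. Section 5 gives the bounds on query complexity, and Section 6 gives the polynomial time construction. Section 7 discusses what remains open. Three technical lemmas are proved in the appendices.

## 2 Learning Models

### 2.1 The Statistical Query Model

Let $\mathcal F$ be a class of $\{0,1\}$-valued functions on a countable instance space $X$. For a target $f\in\mathcal F$ and a distribution $D$ on $X$, the error of a hypothesis $h$ is $\Pr_D[h(x)\ne f(x)]$.

A *statistical query* consists of a predicate $\chi:X\times\{0,1\}\to\{0,1\}$ and a tolerance $\tau$. The oracle $STAT(f,D)$ returns a number within $\tau$ of $P_\chi=\Pr_D[\chi(x,f(x))=1]$. A learner has *query cost* at most $T$ if it makes at most $T$ queries, each of tolerance at least $1/T$.

### 2.2 The Statistical Query Model with Unlabelled Examples

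**Definition 1.** *A randomized algorithm learns $\mathcal F$ to error $\varepsilon$ with $u$ unlabelled examples if the following holds for every $f\in\mathcal F$ and every $D$. Given $u$ independent draws from $D$ and access to $STAT(f,D)$, it outputs a hypothesis of error at most $\varepsilon$ with probability at least $3/4$.*

The oracle's answers may depend on the unlabelled examples and on the run so far. Resource bounds hold whatever the answers are, as can be enforced with a counter. When $X=\{0,1\}^n$, a *polynomial time* learner must also use queries and hypotheses which can be evaluated in time polynomial in $n$. We write $\log$ for the logarithm to base 2.

## 3 Boosting in the Statistical Query Model

In this section we describe the booster that we later extend. Queries are simulated as by Aslam and Decatur (1998). The weights are of the kind used by Domingo and Watanabe (2000) and Servedio (2003).

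Fix $0<\gamma,\varepsilon\le1/2$, and put $w(z)=\min\{1,(1-\gamma)^z\}$ for integers $z$. Given $h_1,\dots,h_i$, let $z_i(x,l)$ be the number of these hypotheses which assign label $l$ to $x$, minus the number which do not. Define
$$t_i=\mathbb E_D\,w(z_i(x,f(x))),\qquad D_i(x)=D(x)\,w(z_i(x,f(x)))/t_i .$$
Starting from $i=0$, the booster repeats two steps.

1. Estimate $t_i$ to within $\varepsilon/4$. If the estimate is at most $3\varepsilon/4$, output the majority vote.
2. Otherwise, obtain $h_{i+1}$ with error at most $(1-\gamma)/2$ under $D_i$.

The majority vote errs only where the weight is 1, so the output has error at most $t_i\le\varepsilon$. Whenever Step 2 is reached, $t_i\ge\varepsilon/2$.

To count rounds, let $\Phi(z)=\sum_{j\ge z}w(j)$, so that $\Phi>0$ and $\Phi(0)=1/\gamma$. A correct prediction lowers $\Phi(z)$ by $w(z)$. An incorrect one raises it by $w(z-1)\le w(z)/(1-\gamma)$. A round therefore changes $\mathbb E_D\Phi$ by at most
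$$t_i\left(-\frac{1+\gamma}2+\frac12\right)\le-\frac{\varepsilon\gamma}4 .$$
Hence Step 2 is reached at most $R=\lceil4/(\varepsilon\gamma^2)\rceil$ times.

Finally,
$$\Pr_{D_i}[\chi]=\frac{\sum_z w(z)\Pr_D[\chi\wedge(z_i=z)]}{\sum_z w(z)\Pr_D[z_i=z]},$$
where each sum has at most $R+1$ terms and the denominator is $t_i$. Queries of tolerance $\tau\varepsilon/(6(R+1))$ give both sums to within $\tau t_i/3$. For $\tau\le1$ this gives the ratio to within $\tau$ (Aslam and Decatur, 1998, Lemma 1). Thus $STAT(f,D_i)$ can be simulated.

## 4 Boosting with Unlabelled Examples

Without labels we cannot filter draws from $D$ into draws from $D_i$. We can, however, try every subsequence that the filter might have selected.

**Theorem 1.** *Suppose that $\mathcal W$ learns $\mathcal F$ to error $1/2-\gamma$ with $u\ge1$ unlabelled examples and query cost $T$. Then $\mathcal F$ is learnable to error $\varepsilon$ with $u\cdot\mathrm{poly}(1/\gamma,1/\varepsilon)$ unlabelled examples and query cost*
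$$(47/\varepsilon)^u\cdot T\cdot\mathrm{poly}(1/\gamma,1/\varepsilon).$$
*If $\mathcal W$ runs in polynomial time, the new learner runs in time $(47/\varepsilon)^u\,\mathrm{poly}(n,1/\gamma,1/\varepsilon)$.*

**Proof:** We implement Step 2. Draw a pool of $p=\lceil16u/\varepsilon\rceil$ instances from $D$. It has $\binom pu\le(47/\varepsilon)^u$ subsequences of length $u$. Run $\mathcal W$ on each of them, with fresh coins and the simulated oracle $STAT(f,D_i)$.

Estimate the error of each output under $D_i$ to within $\gamma/4$, and keep one whose estimate is at most $1/2-3\gamma/4$. A hypothesis of error at most $1/2-\gamma$ passes this test. Any hypothesis which passes is good enough for Step 2.

For the analysis, mark each pool element $x$ independently with probability $w(z_i(x,f(x)))$. The number of marks is binomial with mean at least $8u$. By Chebyshev's inequality it is less than $u$ with probability at most $8/49<1/6$.

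Otherwise, condition on the positions of the marks and on all elements except the first $u$ marked ones. These $u$ elements are independent draws from $D_i$, so the run on them succeeds with probability at least $3/4$. A pool therefore succeeds with probability greater than $1/2$. With $\lceil\log 4R\rceil$ fresh pools per round, the total failure probability is at most $1/4$. □

## 5 General Bounds on Learning with Unlabelled Examples

We first give one tool for upper bounds and one for lower bounds. We apply them to random classes here, and to an efficiently decodable class in Section 6.

### 5.1 An Upper Bound from List Decoding

Suppose that few functions in $\mathcal F$ can be positive on a $\beta$ fraction of any large set. If the target is positive less often than that, predicting 0 has error about $\beta$. If it is positive more often, an unlabelled sample narrows it to a short list. Heavy instances are treated separately. Feldman's (2017) learner for lines uses a similar idea.

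**Definition 2.** *An $(m,\beta)$-list decoder for $\mathcal F$ takes a set $S$ of at most $m$ instances and outputs a list of hypotheses. Each $f\in\mathcal F$ with $|S\cap f^{-1}(1)|\ge\beta m$ must appear on the list with probability at least $19/20$.*

**Lemma 1.** *Let $0<\delta<1$ and $m\ge80/\delta^2$. If $\mathcal F$ has an $(m,\beta)$-list decoder with lists of size at most $\Lambda$, then $\mathcal F$ is learnable to error $\beta+\delta$ with at most $42m/\delta$ unlabelled examples and query cost $O(\Lambda+m/\delta^2)$. The learner calls the decoder once and has polynomial overhead.*

**Proof:** Draw $u_1=\lceil40m/\delta\rceil$ instances and let $U$ be the set obtained. For each $x\in U$, query the probability of the labelled example $\langle x,1\rangle$ with tolerance $\tau=\delta/(8u_1)$. Let $h_0$ be 1 exactly on those $x\in U$ whose answer exceeds $\tau$. It has no false positives, and each false negative in $U$ has weight at most $2\tau$. Its error is thus at most $p+\delta/4$, where $p=D(f^{-1}(1)\setminus U)$.

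Draw $m$ further instances and give their set $S$ to the decoder. Estimate the errors of $h_0$ and of the listed hypotheses to within $\delta/8$, and output the one with the least estimate. This choice loses at most $\delta/4$, so we are done if $p\le\beta+\delta/2$.

Consider pairs of equal draws in the second sample whose common value is outside $U$. Over both samples, their expected number is at most
$$\binom m2\sum_xD(x)^2(1-D(x))^{u_1}\le\frac{m^2}{2u_1}.$$
Except with probability $1/20$, there are at most $\delta m/4$ such pairs. By Chebyshev's inequality, except with probability $4/(\delta^2m)\le1/20$, at least $(p-\delta/4)m$ draws lie in $f^{-1}(1)\setminus U$.

If both events hold and $p>\beta+\delta/2$, then $S$ contains at least $\beta m$ positive instances. Then $f$ is listed except with probability $1/20$. The total failure probability is at most $3/20$. □

### 5.2 A Lower Bound from Orthogonality

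Call $f_1,\dots,f_N$ *$\alpha$-orthogonal* under $D$ if $|\mathbb E_D(f_i-\alpha)(f_j-\alpha)|\le1/N$ whenever $i\ne j$. The following argument is standard (Blum *et al.*, 1994; Szörényi, 2009; Feldman, 2012).

**Lemma 2.** *Let $0\le\alpha\le1/2$, $\Delta>0$ and $N\ge8/\Delta^2$. Suppose that $\mathcal F$ contains $N$ functions which are $\alpha$-orthogonal under $D$. Then learning $\mathcal F$ to error $\alpha-\Delta$ under $D$ has query cost at least $(N/4)^{1/3}$, even if $D$ is known.*

**Proof:** The Gram matrix of the functions $f_i-\alpha$ has absolute row sums at most 2, and hence operator norm at most 2. Therefore every $\phi$ satisfies
$$\sum_i\big(\mathbb E_D\,\phi\cdot(f_i-\alpha)\big)^2\le2\,\mathbb E_D\,\phi^2.\tag{1}$$
Let $\bar P_\chi$ be the probability of $\chi$ when the label is an independent coin with mean $\alpha$. For target $f_i$ we have $P_\chi-\bar P_\chi=\mathbb E_D\,\phi\cdot(f_i-\alpha)$, where $\phi(x)=\chi(x,1)-\chi(x,0)$. By Eq. (1), at most $2/\tau^2$ targets have $|P_\chi-\bar P_\chi|\ge\tau$.

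Let the oracle answer $\bar P_\chi$ whenever this is legal. Fix the learner's coins and unlabelled examples, whose distribution does not depend on the target. Consider the run in which every answer is $\bar P_\chi$. If the query cost is $T$, this is the actual run for all but $2T^3$ targets.

The output of this run disagrees with the independent coin with probability at least $\alpha$. It therefore has error at most $\alpha-\Delta$ for at most $2/\Delta^2$ targets. Averaging gives $2T^3+2/\Delta^2\ge3N/4$, and so $T^3\ge N/4$. □

### 5.3 The Optimal Cost of Boosting

Write $KL(\beta\|\alpha)=\beta\ln\frac\beta\alpha+(1-\beta)\ln\frac{1-\beta}{1-\alpha}$. The second term is at least $\alpha-\beta$. Consequently,
$$KL(\beta\|\alpha)=\Omega\big(\beta\ln(\beta/\alpha)\big)\quad\text{whenever }\beta/\alpha\ge7/6.\tag{2}$$
The next lemma is proved in Appendix A. Matrices without large all-ones submatrices play a related role in Sherstov (2008).

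**Lemma 3.** *For every $\alpha\in(0,1/2]$ and $N\ge3$ there is a family $\mathcal R(\alpha,N)$ of $N$ functions on $N^5$ instances with the following properties.*

*(a) It is $\alpha$-orthogonal under the uniform distribution.*

*(b) Let $\alpha<\beta<1$ and $m\cdot KL(\beta\|\alpha)\ge7\ln N$. For any set $S$ of at most $m$ instances, fewer than $m$ of the functions have $\beta m$ or more positive instances in $S$.*

Property (b) gives a list decoder by exhaustive search.

**Theorem 2.** *For every integer $d\ge3$ and every $0<\varepsilon\le1/32$, there is a class which is learnable to error $1/4$ with $O(d)$ unlabelled examples and query cost $O(d)$, but for which error $\varepsilon$ requires query cost $\Omega(\varepsilon^{-d/3})$. The lower bound holds for a known distribution.*

**Proof:** Take $\mathcal R(2\varepsilon,N)$ with $N=\lceil\varepsilon^{-d}\rceil$, and let $\beta=\delta=1/8$. By Eq. (2), $KL(\beta\|2\varepsilon)=\Omega(\ln(1/\varepsilon))$. Lemmas 3 and 1 therefore apply with $m=O(d)$. For the lower bound, apply Lemma 2 with $\Delta=\varepsilon$. □

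The *SQ dimension* under $D$ is the largest $d$ for which there are $f_1,\dots,f_d$ in the class such that the functions $F_i=1-2f_i$ satisfy $|\mathbb E_DF_iF_j|\le1/d$ for $i\ne j$.

**Corollary 1.** *The class $\mathcal R(1/8,N)$ has SQ dimension $O(\log N)$ under every distribution. Learning it to error $1/16$ under the uniform distribution has query cost $\Omega(N^{1/3})$.*

**Proof:** The second claim is Lemma 2. For the first, choose $m=O(\log N)$, with $m\ge512$, so that Lemma 3(b) applies with $\beta=1/4$. Suppose that $F_1,\dots,F_d$ are as above and $d\ge128m$.

Eq. (1) holds with $F_i$ in place of $f_i-\alpha$, by the same proof. Taking $\phi$ to be the indicator of an instance gives $D(x)\le2/d$ for every $x$. Taking $\phi=1$ shows that all but 32 indices have $\Pr_D[f_i=1]\ge3/8$.

Draw $m$ instances. The expected number of equal pairs is at most $m^2/d$, so there are at most $m/16$ such pairs with probability at least $7/8$. By Chebyshev's inequality, each of the indices above receives at least $5m/16$ positive draws with probability at least $7/8$. The expected number of functions with at least $m/4$ distinct positive instances is thus at least $\frac34(d-32)\ge m$. This contradicts Lemma 3(b). □

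### 5.4 The Possible Dependence on Accuracy

Let $C_{\mathcal F}(\varepsilon)$ be the least positive integer $T$ such that $\mathcal F$ is learnable to error $\varepsilon$ with $T$ unlabelled examples and query cost $T$. The sequence $T_i=C_{\mathcal F}(2^{-i})$, $i\ge2$, is nondecreasing, and Theorem 1 gives $T_i\le2^{O(iT_2)}$. The next theorem, with $d=O(T_2)$, shows that every sequence with these two properties occurs, up to a polynomial in $T_i$ and $1/\varepsilon$.

**Theorem 3.** *Let $d\ge1$, and let $T_2\le T_3\le\cdots$ be positive integers with $T_i\le2^{id}$. There is a class $\mathcal F$ such that, for all $i\ge2$,*
$$T_i\le C_{\mathcal F}(2^{-i})\le O(iT_i^3+d^216^i).$$

**Proof:** For $j\ge2$, put $\alpha_j=3\cdot2^{-j-1}$ and $N_j=4T_j^3+32\cdot4^j$. Place the families $\mathcal R(\alpha_j,N_j)$ on disjoint instance spaces, extend each function by zero, and let $\mathcal F$ be their union. Lemma 2, applied to the $i$th family with $\Delta=2^{-i-1}$, gives the lower bound.

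For the upper bound, take $\delta=2^{-i-3}$ and $\beta=7\delta$. For $j>i$ we have $\beta/\alpha_j=\frac7{12}2^{j-i}$, so Eq. (2) gives $KL(\beta\|\alpha_j)=\Omega(2^{-i}(j-i))$. Also $\ln N_j=O(jd)$ and $j/(j-i)\le i+1$. Hence a single $m=O(d4^i)$ satisfies $m\ge80/\delta^2$ and the hypothesis of Lemma 3(b) for every $j>i$.

The decoder lists all functions in the families with $j\le i$. The set $S$ meets at most $m$ of the other instance spaces, and each contributes fewer than $m$ functions. Lemma 1 now applies with $\Lambda\le iN_i+m^2$. □

## 6 Accuracy Thresholds for Polynomial Time Learning

The learners of Section 5 search the whole class, so their running time exceeds the lower bound being proved. To separate weak from strong learning in polynomial time, we need a class which can be decoded much faster than it can be enumerated.

We describe each target by $k$ field elements. The decoder finds a short list of candidates for each element separately, using a test which does not enumerate the other $k-1$ elements. A hash constraint then allows it to join the lists without trying all combinations.

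### 6.1 The Function Class

Put $\ell=\lfloor(\log n)/3\rfloor$ and $Q=2^\ell$. For an integer $k\ge1$, to be chosen later, define
$$r=24k,\qquad g=4kr,\qquad K=g\ell,\qquad N=Q^k,$$
$$\theta=4^{-k},\qquad \zeta=\theta^{2^{g+2}},\qquad\Gamma=1/\zeta,\qquad m=4\Gamma^4\ell .$$
We assume throughout that
$$\Gamma^{10}\le Q.\tag{3}$$
Since $\Gamma=2^{k2^{g+3}}$ and $g=96k^2$, the number $\Gamma$ exceeds each of $192g^2$, $16r$, $168\cdot4^k$ and $8^{2^g}$. Eq. (3) also gives $g\le\ell$, $\ell^3\le Q$ and $m\le\Gamma^5\ell\le Q$.

Let $\mathbb F$ be the field with $Q^4$ elements, identified additively with $\mathbb F_2^{4\ell}$. We read a vector $a\in\mathbb F_2^K$ as the coefficients of $k$ polynomials $a_1,\dots,a_k$ over $\mathbb F$, each of degree less than $r$. Write $a^{(j)}$ for $a$ with $a_j$ replaced by zero.

An instance in $\{0,1\}^n$ is a pair $(\omega,x)$, where $x$ has $5k\ell$ bits and the *seed* $\omega$ consists of the remaining bits. A seed specifies functions
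$$A:\{0,1\}^{5k\ell}\to\mathbb F_2^K,\qquad H_j:\{0,1\}^{j\ell}\to\{0,1\}^{3\ell}\quad(1\le j\le k).$$
Each is a polynomial of degree less than $Q^2$ over the field with $2^K$ elements, with its input padded and its output truncated as needed. Their coefficients occupy the first $(k+1)KQ^2$ bits of the seed, for which there is room since $Q^3\le n$. For a uniform seed, these functions are mutually independent, and each has uniform, $Q^2$-wise independent values.

A *key* is a tuple $\sigma=(\sigma_1,\dots,\sigma_k)$ of $\ell$-bit strings, so there are $N$ keys. Given a seed, define
$$v_j(\sigma)=\big(\sigma_j,\,H_j(\sigma_1,\dots,\sigma_j)\big)\in\mathbb F,\qquad \mathrm{val}_\sigma(a)=\sum_{j=1}^ka_j(v_j(\sigma)).$$
Fix a rational $\alpha\in(0,1/2)$. Let $I\subset\mathbb F$ consist of the elements whose first $k$ bits, read as an integer, are less than $\lfloor\alpha2^k\rfloor$. Its density $\alpha'$ satisfies $\alpha-2^{-k}<\alpha'\le\alpha$. Our functions are
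$$f_{\omega,\sigma}(\omega',x)=1\iff\omega'=\omega\ \text{ and }\ \mathrm{val}_\sigma(A(x))\in I .$$
They can be evaluated in polynomial time from $(\omega,\sigma)$. Including the seed in the instance lets the learner read it from an unlabelled example.

Put $b=64K\Gamma^2$. A *signed character* is a function $a\mapsto\pm(-1)^{s\cdot a}$ on $\mathbb F_2^K$. Call a subset of $\mathbb F_2^K$ *thin* if it has density at most $N^{-6}$ and has the form $\{a:Z(a)>\zeta/2\}$, where $Z$ is an average of $b$ signed characters, with repetitions allowed.

A seed $\omega$ is *good* if the following hold.

- **(G1)** The $N$ functions $f_{\omega,\sigma}$ are $\alpha'$-orthogonal under the uniform distribution on $\{\omega\}\times\{0,1\}^{5k\ell}$.
- **(G2)** Every thin set contains $A(x)$ for fewer than $\Gamma^3\ell$ strings $x$.
- **(G3)** For all sets $V_1,\dots,V_k\subseteq\mathbb F$ of size at most $Q$, and for each $j$, fewer than $Q^2$ prefixes $(\sigma_1,\dots,\sigma_j)$ satisfy $v_i(\sigma)\in V_i$ for all $i\le j$.

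**Lemma 4.** *A uniform seed is good with probability at least $1-3/Q$.*

The proof is in Appendix B. The class $\mathcal F_n$ consists of all $f_{\omega,\sigma}$ with $\omega$ good.

### 6.2 Testing One Coordinate of the Key

For a random pair $(a,y)$, with $a$ a binary vector and $y\in\{-1,0,1\}$, call $\mathbb E\,y(-1)^{s\cdot a}$ its *coefficient* at $s$. Its *bias* is the largest absolute value of a coefficient. For a list of pairs, these terms refer to a uniformly chosen entry.

**Lemma 5.** *There is a randomized test, running in time $\mathrm{poly}(Q)$, which takes a list of at most $Q$ pairs with vectors in $\mathbb F_2^K$. It accepts if the bias is at least $\theta$ and rejects if the bias is at most $\zeta$, in each case with probability at least $1-2^{-Q}$.*

The degree of the polynomial does not depend on $k$. The test, given in Appendix C, adapts the block elimination of Blum, Kalai, and Wasserman (2003). Summing a small stock of examples to make more is due to Lyubashevsky (2005). Kalai, Mansour, and Verbin (2008) applied block elimination under arbitrary distributions.

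Fix a seed, a set $S$ of exactly $m$ strings $x$, and a nontrivial additive character $\psi:\mathbb F\to\{\pm1\}$. For $j\le k$ and $v\in\mathbb F$, define the list
$$L(j,\psi,v)=\Big(\big(A(x)^{(j)},\ \psi(A(x)_j(v))\big)\Big)_{x\in S}.$$
Its bias measures how well the guess $v_j(\sigma)=v$ can be completed by an arbitrary linear function of the other polynomials. Few guesses can be completed in this way, however $S$ is chosen.

**Lemma 6.** *If the seed is good, then for every $S$, $\psi$ and $j$, fewer than $Q$ values of $v$ give $L(j,\psi,v)$ a bias greater than $\zeta$.*

**Proof:** Suppose that $V$ is a set of $Q$ such values. For each $v\in V$ there is a signed character
$$\phi_v(a)=\pm\,\psi(a_j(v))\,(-1)^{s_v\cdot a^{(j)}}$$
such that the mean of $\phi_v(A(x))$ over $S$ exceeds $\zeta$. Let $Z$ be the average of these $Q$ functions.

For uniform $a$, the values of $a_j$ at any $r$ distinct points are independent and uniform, and they are independent of $a^{(j)}$. A product of $r$ of the $\phi_v$ therefore has mean zero unless every index occurs an even number of times. There are at most $(rQ)^{r/2}$ such tuples of indices, so $\mathbb E Z^r\le(r/Q)^{r/2}$. Markov's inequality and Eq. (3) give
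$$\Pr_a[Z(a)>\zeta/4]\le(16r\Gamma^2/Q)^{r/2}\le Q^{-r/4}=N^{-6}.$$

We now shorten the description of $Z$ by Maurey's sampling argument. Let $Z'$ be the average of $b$ independently and uniformly chosen functions $\phi_v$. For fixed $a$, Hoeffding's inequality bounds the probability that $|Z'(a)-Z(a)|>\zeta/4$ by $2e^{-b\zeta^2/32}=2e^{-2K}<2^{-K}$. Some choice of $Z'$ is therefore within $\zeta/4$ of $Z$ everywhere. For this choice, the set $\{Z'>\zeta/2\}$ lies inside $\{Z>\zeta/4\}$ and is thin.

The mean of $Z'(A(x))$ over $S$ exceeds $3\zeta/4$, and $Z'\le1$. Hence more than $m\zeta/4=\Gamma^3\ell$ strings of $S$ are mapped into this thin set. This contradicts (G2). □

### 6.3 The Decoder and the Threshold Theorem

**Lemma 7.** *The class $\mathcal F_n$ has an $(m,\alpha'+2^{-k})$-list decoder which runs in polynomial time.*

**Proof:** For each seed $\omega$ occurring in the input, collect the strings $x$ paired with it. Add arbitrary strings to obtain a set $S$ of size exactly $m$. For each of the $2^k-1$ nontrivial characters $\psi$ which depend only on the first $k$ bits, do the following.

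1. For every $j$, let $V_j$ be the set of $v\in\mathbb F$ for which the test of Lemma 5 accepts $L(j,\psi,v)$.
2. Starting with the empty prefix, for $j=1,\dots,k$ extend each surviving prefix by every $\sigma_j$, and keep those with $v_j(\sigma)\in V_j$. If $Q^2$ prefixes survive at any stage, abandon this pair $(\omega,\psi)$.
3. List $f_{\omega,\sigma}$ for every surviving key.

This takes polynomial time whether or not the seeds are good.

Suppose that $f_{\omega,\sigma}\in\mathcal F_n$ has at least $(\alpha'+2^{-k})m$ positive instances in the input. Then $\omega$ is examined, and the mean of $1_I(\mathrm{val}_\sigma(A(x)))-\alpha'$ over $S$ is at least $2^{-k}$. The function $1_I-\alpha'$ is a linear combination of the characters $\psi$ above, with coefficients of absolute value at most 1. For one of them, therefore,
$$\big|\mathbb E_{x\in S}\,\psi(\mathrm{val}_\sigma(A(x)))\big|\ge4^{-k}=\theta .$$
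For each $j$ we have $\psi(\mathrm{val}_\sigma(a))=\psi(a_j(v_j(\sigma)))\cdot\psi(\mathrm{val}_\sigma(a^{(j)}))$. The second factor is a character evaluated at $a^{(j)}$. Thus $L(j,\psi,v_j(\sigma))$ has bias at least $\theta$.

Except with probability $kQ^42^{-Q}\le1/20$, all tests for this pair $(\omega,\psi)$ meet the guarantees of Lemma 5. Then $v_j(\sigma)\in V_j$ for every $j$, and $|V_j|<Q$ by Lemma 6. By (G3) the search is not abandoned, so $f_{\omega,\sigma}$ is listed. □

**Theorem 4.** *Let $\alpha\in(0,1/2)$ be rational. Let $u(n)$ be computable in time $\mathrm{poly}(n)$, with $u(n)/\log n\to\infty$. There are integers $k=k(n)\to\infty$ and classes $\mathcal F_n$ of polynomial size circuits on $\{0,1\}^n$ such that, for all sufficiently large $n$:*

*(a) A single polynomial time algorithm learns $\mathcal F_n$ to error $\alpha+2^{1-k}$ with at most $u(n)$ unlabelled examples.*

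*(b) Under some distribution, learning $\mathcal F_n$ to error $\alpha-2^{1-k}$ has query cost $n^{\Omega(k)}$, even if the distribution is known and computation is unbounded.*

*If $u(n)\ge n$, then $k=\Theta(\sqrt{\log\log n})$.*

**Proof:** Let $k$ be the largest integer for which Eq. (3) holds and $\Gamma^5\ell\le u(n)$. Since $\Gamma$ depends only on $k$, we have $k\to\infty$. If $u(n)\ge n$, the second condition follows from the first. The first reads $10k2^{96k^2+3}\le\ell$, which gives $k=\Theta(\sqrt{\log\log n})$.

For (a), apply Lemmas 7 and 1 with $\delta=2^{-k}$. We have $m\ge80/\delta^2$ and $42m/\delta\le\Gamma^5\ell\le u(n)$. The error is at most $\alpha'+2^{1-k}\le\alpha+2^{1-k}$.

For (b), fix a good seed, which exists by Lemma 4. Apply Lemma 2 to (G1) with $\Delta=2^{-k}$, noting that $N\ge8/\Delta^2$ and $\alpha-2^{1-k}\le\alpha'-\Delta$. The query cost is at least $(Q^k/4)^{1/3}=n^{\Omega(k)}$. □

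Theorem 1, together with Theorem 4 for an $\alpha$ between two given error rates, identifies where boosting stops.

**Corollary 2.** *Fix constants $0<\varepsilon<\varepsilon'<1/2$.*

*(a) Every class learnable in polynomial time to error $\varepsilon'$ with $O(\log n)$ unlabelled examples is learnable in polynomial time to error $\varepsilon$ with $O(\log n)$ unlabelled examples.*

*(b) For every $u(n)$ as in Theorem 4, some class is learnable in polynomial time to error $\varepsilon'$ with $u(n)$ unlabelled examples, but is not learnable to error $\varepsilon$ at polynomial query cost with any number of them.*

## 7 Discussion

The classes of Theorem 4 are weakly PAC learnable, and hence strongly PAC learnable. Without unlabelled examples they are not even weakly SQ learnable, by the theorem of Aslam and Decatur. Weak and strong learning thus coincide in the SQ model and in the PAC model, but differ in a natural model between them.

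The gap in query complexity is exponential, while the gap for polynomial time learners is only slightly superpolynomial. A large improvement would have a further consequence. Our weak learner tolerates classification noise, so the booster of Kalai and Servedio (2005) reaches error $\alpha/2$ from examples with noise rate $\alpha/4$. Any class with the properties in Theorem 4 therefore separates learning at a constant noise rate from SQ learning under a fixed distribution. The largest unconditional gap of this kind that we know is the $n^{\Omega(\log\log n)}$ of Blum, Kalai, and Wasserman (2003). We leave open whether our exponent can be raised to match theirs.

Our learner is uniform and almost every seed is good, but we do not know how to recognize good seeds efficiently. It would be interesting to find a fully explicit class with a constant accuracy threshold.

## Appendices

### A The Random Function Classes

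**Proof of Lemma 3:** Set every value of every function to 1 independently with probability $\alpha$.

For $i\ne j$, the uniform average of $(f_i-\alpha)(f_j-\alpha)$ has mean zero and variance at most $N^{-5}$. Its absolute value exceeds $1/N$ with probability at most $N^{-3}$. Thus (a) fails with probability at most $1/(2N)$.

Property (b) is trivial for $m>N$. For each $m\le N$ it suffices to treat the least admissible $\beta$, if one exists, and we may enlarge $S$ to size $m$. A violation gives an $m\times m$ submatrix of the table of values with at least $\beta m^2$ ones. By the Chernoff bound, such a submatrix exists with probability at most
$$N^m\,N^{5m}\,e^{-m^2KL(\beta\|\alpha)}\le N^{-m}.$$
The total failure probability is at most $1/(2N)+1/(N-1)<1$. □

### B The Existence of Good Seeds

**Proof of Lemma 4:** We show that each property fails with probability at most $1/Q$.

For (G1), fix $H_1,\dots,H_k$ and keys $\sigma\ne\sigma'$. For some $j$ we have $\sigma_j\ne\sigma_j'$, and hence $v_j(\sigma)\ne v_j(\sigma')$. For uniform $a$, the values of $a_j$ at these two points are independent and uniform, even given $a^{(j)}$. So $\mathrm{val}_\sigma(a)$ and $\mathrm{val}_{\sigma'}(a)$ are independent and uniform.

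The correlation in (G1) is therefore an average of $N^5$ pairwise independent terms in $[-1,1]$, each with mean zero. As in Appendix A, (G1) fails with probability at most $1/(2N)$.

For (G2), put $t=\Gamma^3\ell\le Q^2$. By $t$-wise independence, a fixed thin set contains $A(x)$ for at least $t$ strings with probability at most
$$(N^5)^t(N^{-6})^t\le2^{-\ell t}\le2^{-3Kb}.$$
The last step uses $\ell t=\Gamma^3\ell^2\ge192g^2\Gamma^2\ell^2=3Kb$. There are at most $2^{(K+1)b}$ thin sets, and they do not depend on the seed. So (G2) fails with probability at most $2^{-Kb}$.

For (G3), we may assume that every $V_i$ has size exactly $Q$. Fix these sets, and condition on any $H_1,\dots,H_{j-1}$ for which fewer than $Q^2$ prefixes of length $j-1$ survive. These prefixes have at most $Q^3$ extensions. Each extension survives with probability at most $Q/Q^3$, and these events are $Q^2$-wise independent. At least $Q^2$ of them occur with probability at most
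$$\binom{Q^3}{Q^2}Q^{-2Q^2}\le(e/Q)^{Q^2}.$$
A union bound over the sets and the first failing index gives $kQ^{4kQ}(e/Q)^{Q^2}\le1/Q$. □

### C The Bias Test

**Proof of Lemma 5:** We build lists $L_0,\dots,L_g$, where the vectors of $L_i$ have $(g-i)\ell$ bits. Let $M_i$ be the bias of $L_i$, and put $\xi=1/(4Q)$.

Each list consists of $64Q^4$ independent draws from a distribution specified below. By Hoeffding's inequality, every coefficient of every list is within $\xi$ of the corresponding coefficient of its distribution, except with probability
$$(g+1)2^{K+1}e^{-2Q^2}\le2^{-Q-1}.$$
Assume that this event holds. The remaining probability $2^{-Q-1}$ covers the rounding needed to sample with fair coins.

Let $w=\lceil(\ell+2)/\log\Gamma\rceil$. Since $\ell+2\le w\log\Gamma\le2\ell$, we have
$$Q^{-2}\le\zeta^w\le\xi.\tag{4}$$
To draw an entry of $L_0$, choose $w$ independent entries of the input, add their vectors and multiply their signs. This raises every coefficient to the power $w$. If the input has bias $M$, then $|M_0-M^w|\le\xi$.

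Given $L_i$, write its vectors as $(c,a)$, where $c$ is the first block of $\ell$ bits. Let $\pi_c$ be the fraction of entries with first block $c$, and put
$$\nu_c(s)=\mathbb E_{L_i}\big[y\,(-1)^{s\cdot a}\,\mathbf 1\{\text{the first block is }c\}\big].$$
The coefficient of $L_i$ at $(s_0,s)$ is $\sum_c(-1)^{s_0\cdot c}\nu_c(s)$.

To draw an entry of $L_{i+1}$, choose a uniform entry $((c,a),y)$ of $L_i$. Then choose a uniform entry $((c,a'),y')$ among those with the same first block. Output $(a+a',yy')$ with probability $\pi_c/(\pi_c+1/Q)$, and output $(0,0)$ otherwise. The coefficient of this distribution at $s$ is
$$\sum_c\frac{\nu_c(s)^2}{\pi_c+1/Q}.$$
The denominators sum to 2. By the Cauchy–Schwarz inequality, the coefficient is at least $\frac12(\sum_c|\nu_c(s)|)^2$, which is at least $M_i^2/2$ for some $s$.

For every $s$, the coefficient is also at most $Q\sum_c\nu_c(s)^2$. By Parseval's identity, this is the sum of the squared coefficients of $L_i$ at the $Q$ points $(s_0,s)$. We conclude that
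$$M_i^2/2-\xi\le M_{i+1}\le QM_i^2+\xi.\tag{5}$$

The vectors of $L_g$ are empty, so $M_g$ is the absolute value of its average sign. The test computes $M_g$ and accepts if $M_g>1/Q$.

If $M\le\zeta$, then $M_0\le2\xi$ by Eq. (4). Since $Q(2\xi)^2=\xi$, Eq. (5) preserves this bound. Thus $M_g\le1/(2Q)$ and the test rejects.

If $M\ge\theta$, put $\lambda_i=4(\theta^w/8)^{2^i}$. This sequence is decreasing, with $\lambda_0=\theta^w/2$ and $\lambda_{i+1}=\lambda_i^2/4$. By Eqs. (3) and (4),
$$\lambda_g=4\,\zeta^{w/4}\,8^{-2^g}\ge4Q^{-1/2}/\Gamma\ge4/Q>\xi .$$
Hence $M_0\ge2\lambda_0-\xi\ge\lambda_0$. If $M_i\ge\lambda_i$, then Eq. (5) gives $M_{i+1}\ge2\lambda_{i+1}-\xi\ge\lambda_{i+1}$. Thus $M_g\ge4/Q$ and the test accepts. □
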